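# On the Least Height for Efficient Weighted Rectangle Packing with Large Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how tall a dedicated rectangle of size $(1,b)$ must be before weighted rectangles with sides at most 1 can be packed into it efficiently, without rotation, with weight at least $(1-\varepsilon)$ times the optimum. Fishkin, Gerber and Jansen (2004) assumed $b\ge 1/\varepsilon^4$. We locate the threshold at $1/\varepsilon$. For $b\ge\lfloor 1/\varepsilon\rfloor$ we give an algorithm using $O(n\log n)+F(\varepsilon)$ operations. If $1/\varepsilon-b$ grows without bound, however slowly, then no efficient approximation scheme exists unless FPT = W[1], even for unary input. Under the Exponential Time Hypothesis, the exponent of the running time for binary input must be $\Omega(1/\varepsilon-b)$. For $k$ bins of size $(1,b)$, with $k$ part of the input, we show that the least relative loss attainable in polynomial time is $\Theta(1/b)$ unless P = NP.

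**Keywords:** Rectangle packing, approximation schemes, lower bounds

## Introduction

An instance of weighted rectangle packing is a list $L$ of $n$ rectangles with widths and heights in $(0,1]$ and positive integer weights, together with a dedicated rectangle of width 1 and height $b\ge1$. A packing places some members of $L$ inside the dedicated rectangle, unrotated and with disjoint interiors. We write OPT for the largest weight of a packing. An algorithm has *ratio* $\rho$ if it always packs weight at least $\rho\cdot\mathrm{OPT}$.

The case $b=1$ is the general two-dimensional knapsack problem, and the problem becomes easier as $b$ grows. Our question is where it becomes easy.

**Related results.** Large resources were studied in [Fishkin et al., 2004], where ratio $1-\varepsilon$ is obtained for $b\ge1/\varepsilon^4$ in time $n^{O(1/\varepsilon^2)}$. A later algorithm is polynomial in $n$ and $1/\varepsilon$ for $b=\Omega(1/\varepsilon^3)$ [Fishkin et al., 2005]. When $b$ is a large enough multiple of $1/\varepsilon$, resource augmentation [Jansen and Solis-Oba, 2009] and shifting give ratio $1-\varepsilon$ in time $n^{f(\varepsilon)}$. For $b=1$, ratio $7/13-\varepsilon$ is attainable in polynomial time [Kar et al., 2026], and ratio $1/2-\varepsilon$ in near-linear time [Buchem et al., 2024].

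On the negative side, the general problem has no efficient approximation scheme unless FPT = W[1] [Grandoni et al., 2019]. It needs time $n^{\Omega(1/\varepsilon)}$ under the $k$-SUM conjecture [Kar et al., 2026]. These two results are stated without a restriction on the heights. They start from number problems that are easy in unary, so they say nothing about unary input.

Two-dimensional bin packing has no asymptotic approximation scheme unless P = NP [Bansal et al., 2006]. For vector bin packing with $\delta$-skewed items, a hardness factor $1+\Omega(\delta^2)$ is given in [Ray, 2021].

**Our results.** Let $\ell$ be the input length. We prove that the quantity $1/\varepsilon-b$ governs the problem.

- If $b=b(\varepsilon)$ is computable and $1/\varepsilon-b(\varepsilon)$ is unbounded, then ratio $1-\varepsilon$ cannot be reached in time $f(\varepsilon)\ell^{O(1)}$ unless FPT = W[1]. This holds even for unary input (Theorem 11).
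- Under the Exponential Time Hypothesis (ETH), ratio $1-\varepsilon$ needs time $\ell^{\Omega(1/\varepsilon-b)}$ for binary input (Theorem 10).
- If $b\ge\lfloor1/\varepsilon\rfloor$, then $O(n\log n)+F(\varepsilon)$ arithmetic operations suffice, for a computable function $F$ (Theorem 14).

So for efficient schemes the height $1/\varepsilon^4$ can be lowered to $1/\varepsilon$. Unless FPT = W[1], it cannot be lowered to $1/\varepsilon-\log\log(1/\varepsilon)$. We do not settle the case in which $1/\varepsilon-b$ is bounded and $b<\lfloor1/\varepsilon\rfloor$, and our function $F$ is not polynomial.

The lower bound uses a grid of nearly congruent tiles whose widths and heights are perturbed in opposite directions, an idea taken from [Grandoni et al., 2019]. A grid that fills the dedicated rectangle has at least $2b$ tiles, so losing one tile gives hardness only up to about $b=1/(2\varepsilon)$. Padding a small grid with full-width plates does not help. Tiles are plentiful, and they replace the plates as soon as a row of tiles outweighs a plate.

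We therefore make the tiles light and force the same loss in many separate niches. The niches are the gaps of a rigid frame. Their width must not shrink as their number grows, and removing a plate must not make room for any extra tile. Rigid frames with equal gaps were used for strip packing in [Adamaszek et al., 2017; Henning et al., 2020]. Ours consists of rectangles of almost equal height, and this is what controls the effect of removals.

**Applications.** Placing advertisements on $k$ identical pages amounts to packing weighted rectangles into $k$ bins of size $(1,b)$. For $b=1$, ratio $1/2-\varepsilon$ is given in [Fishkin et al., 2004]. Our algorithm has ratio $\lfloor b\rfloor/(\lfloor b\rfloor+1)-\varepsilon$ for all $k$ and $b$.

When $k$ is part of the input, we show that ratio $1-(1-o(1))/(2b)$ is NP-hard, even for unit weights. So for large $b$ the loss of the algorithm is optimal up to a factor $2+o(1)$, and we leave this factor open. For $b=1$, every constant ratio above $321/322$ is NP-hard (Theorem 17).

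**Last notes.** Section 1 collects the tools. Sections 2 and 3 describe the tiles and the frame, and Section 4 assembles the lower bound. Section 5 gives the matching algorithm, and Section 6 the lower bound for $k$ bins.

## 1. Preliminaries

All input numbers, including $b$ and $\varepsilon$, are rational. The *$y$-interval* of a packed rectangle is the projection of its interior onto the vertical axis. A horizontal line *meets* a rectangle if it crosses the interior. We use three elementary facts. The first two concern a finite family of open intervals.

- (F1) If no point lies in more than $c$ intervals, the family splits into $c$ subfamilies of pairwise disjoint intervals.
- (F2) If no $h+1$ intervals are pairwise disjoint, then some $h$ points hit all the intervals.
- (F3) If $\sum_i z_i(r+1)^i=0$ with integers $|z_i|\le r$, then all $z_i$ are zero.

### 1.1 Balanced matrices

A matrix is *balanced* if each of its rows and columns sums to zero. In the *$r\times c$ selection problem* we are given sets $S_{ij}$ of integers in $[-N,N]$, where $N\ge 1$. We must decide whether there is a balanced matrix $(s_{ij})$ with $s_{ij}\in S_{ij}$. We always have
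$$2\le c<r,\qquad c\nmid r. \tag{1}$$

**Lemma 1.** *(a) For each fixed odd $r\ge3$, Subset Sum with $\nu$ numbers of $O(\nu)$ bits reduces to $r\times2$ selection in time $2^{\nu/r}\nu^{O(1)}$, with $N=2^{O(\nu)}$.*

*(b) Deciding whether a graph on $\nu$ vertices has a clique of size $\kappa$, where $2\le\kappa\le\nu$, reduces in polynomial time to $(\kappa+2)\times(\kappa+1)$ selection with $N=\nu^{O(1)}$.*

*Proof.* (a) Split the numbers into $r$ groups of size at most $\lceil\nu/r\rceil$. Let $S_{i1}$ be the set of subset sums of group $i$, with the target subtracted when $i=1$. Put $S_{i2}=-S_{i1}$.

(b) We test equality by sums of squares, as in the reduction from cliques to sums in [Abboud et al., 2014]. Let the vertices be $1,\dots,\nu$, and put
$$D=\kappa\nu+1,\qquad \varphi(x)=x+Dx^2,\qquad Q=\kappa\varphi(\nu)+1.$$
For $i,j\le\kappa$, let $S_{ij}$ consist of the numbers $\varphi(x)+Q\varphi(y)$, where $x=y$ if $i=j$ and $xy$ is an edge if $i\ne j$. With $x,y$ ranging over the vertices and $0\le z<Q$, let
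$$S_{i,\kappa+1}=\{-\kappa\varphi(x)-Qz\},\qquad S_{\kappa+1,j}=\{-z-Q\kappa\varphi(y)\}.$$
Let $S_{\kappa+1,\kappa+1}=\{0,\dots,\kappa Q^2\}$, and let all sets in row $\kappa+2$ be $\{0\}$.

A clique $x_1,\dots,x_\kappa$ gives a balanced matrix. Take $s_{ij}=\varphi(x_i)+Q\varphi(x_j)$, use $z=\sum_j\varphi(x_j)$ throughout, and put $\kappa z(1+Q)$ in position $(\kappa+1,\kappa+1)$.

Conversely, take a balanced matrix. Let $s_{ij}$ encode $(x_{ij},y_{ij})$, let $s_{i,\kappa+1}$ encode $x_i$, and let $s_{\kappa+1,j}$ encode $y_j$. Row $i$, read modulo $Q$, gives $\sum_j\varphi(x_{ij})=\kappa\varphi(x_i)$. Reading this modulo $D$ gives $\sum_jx_{ij}=\kappa x_i$, and hence also $\sum_jx_{ij}^2=\kappa x_i^2$. Thus $\sum_j(x_{ij}-x_i)^2=0$.

Column $j$, read modulo $Q$, shows that its value $z$ equals $\sum_i\varphi(x_{ij})$. What remains is $\sum_i\varphi(y_{ij})=\kappa\varphi(y_j)$, so $y_{ij}=y_j$ in the same way. The diagonal gives $x_i=y_i$. Hence $x_1,\dots,x_\kappa$ is a clique. ∎

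### 1.2 Containers

The following results are needed only in Section 5. A *container* is a rectangular region of one of three kinds. In a *horizontal* container the rectangles are stacked one above another. In a *vertical* container they stand side by side. In an *area* container, each rectangle has at most $\delta$ times the width and at most $\delta$ times the height of the container.

**Theorem 2 (Gálvez et al., 2021; see Lemma 7 of Kar et al., 2026).** *For each $\delta>0$ there is a constant $C=C(\delta)$ with the following property. If a list can be packed into a rectangle of size $(1,H)$, then a sublist with a $1-O(\delta)$ fraction of its weight can be packed into at most $C$ disjoint containers inside a rectangle of size $(1,(1+\delta)H)$.*

In the generalized assignment problem, weighted items are assigned to bins of given capacities so as to maximize the assigned weight. The size of an item may depend on the bin. For a constant number of bins this problem has a polynomial-time approximation scheme [Gálvez et al., 2021].

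Next-Fit-Decreasing-Height (NFDH) packs a list into a box if all widths and heights are at most $\delta$ times those of the box and the total area is at most $1-2\delta$ times that of the box [Coffman et al., 1980; Gálvez et al., 2021].

## 2. Tiles

Fix $r,c$ as in (1), a number $0<\theta<1/(r+1)$ and a scale $\lambda>0$. The *tile* with integer *label* $x$ has width $1+\lambda x$ and height $1-\lambda x$. We only use labels with $\lambda|x|\le\theta$.

### 2.1 From packings to matrices

**Lemma 3.** *Suppose that tiles lie in a horizontal band of height $r$, and that every horizontal line meets tiles of total width at most $c$. Then there are at most $rc$ tiles. If there are exactly $rc$, their labels can be arranged into a balanced $r\times c$ matrix.*

*Proof.* All widths exceed $c/(c+1)$, so no line meets $c+1$ tiles. By (F1), the tiles split into $c$ chains, each with pairwise disjoint $y$-intervals. All heights exceed $r/(r+1)$, so each tile meets one of the $r$ lines at heights $ir/(r+1)$, $1\le i\le r$, above the bottom of the band. Thus a chain has at most $r$ tiles.

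If there are $rc$ tiles, each line meets exactly one tile of each chain, and each tile meets exactly one line. Index the rows by lines and the columns by chains. The widths along a line sum to at most $c$, so every row sum is at most 0. The heights along a chain sum to at most $r$, so every column sum is at least 0. The row sums and the column sums have the same total, so they all vanish. ∎

### 2.2 From matrices to packings

A matrix is *Monge* if $x_{ij}+x_{i+1,j+1}\le x_{i,j+1}+x_{i+1,j}$ for all $i<r$ and $j<c$.

**Lemma 4.** *The tiles of a balanced Monge $r\times c$ matrix can be packed into a rectangle of width $c$ and height $r$.*

*Proof.* Put
$$X_{ij}=j+\lambda\sum_{j'\le j}x_{ij'},\qquad Y_{ij}=i-\lambda\sum_{i'\le i}x_{i'j},$$
and place tile $(i,j)$ at $[X_{i,j-1},X_{ij}]\times[Y_{i-1,j},Y_{ij}]$. The value $X_{ij}$ increases with $j$ from 0 to $c$, and $Y_{ij}$ increases with $i$ from 0 to $r$.

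The differences $x_{i+1,j}-x_{ij}$ are non-increasing in $j$ and sum to zero, so their prefix sums are non-negative. Hence $X_{ij}$ is non-decreasing in $i$. Likewise $Y_{ij}$ is non-increasing in $j$.

Any two tiles can be named $(i,j)$ and $(i',j')$ so that either $i\le i'$ and $j<j'$, or $i<i'$ and $j\ge j'$. In the first case $X_{ij}\le X_{i',j'-1}$. In the second case $Y_{ij}\le Y_{i'-1,j'}$. So the two tiles do not overlap. ∎

### 2.3 Choosing the labels

A tile can go anywhere in the grid, so its label has to record its intended position.

**Lemma 5.** *From an $r\times c$ selection instance we can compute a set $T$ of at most $\sum|S_{ij}|$ labels, each of absolute value at most $g(r)N$ for a computable $g$, such that:*

*(a) for a yes-instance, some balanced Monge $r\times c$ matrix has all its entries in $T$;*

*(b) for a no-instance, no balanced $r\times c$ matrix has all its entries in $T$, even with repetitions.*

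*Proof.* Let $u_i=(r+1)^i$ for $2\le i\le r$ and $v_j=(r+1)^{rj}$ for $2\le j\le c$. Choose $u_1$ and $v_1$ so that $\sum u_i=\sum v_j=0$. Both sequences are strictly increasing. With $M=4rN$, let
$$T=\{\,s-Mu_iv_j:\ i\le r,\ j\le c,\ s\in S_{ij}\,\}.$$
If $(s_{ij})$ is balanced, then so is $(s_{ij}-Mu_iv_j)$. This matrix is Monge because $M(u_{i+1}-u_i)(v_{j+1}-v_j)\ge4N$. This proves (a).

For (b), take a balanced matrix over $T$. For each entry fix a representation $s-Mu_iv_j$, and call $(i,j)$ its *index*. Consider one row or one column, and let $n_{ij}$ count its entries of index $(i,j)$. The sum of its $s$-parts is a multiple of $M$ and has absolute value at most $rN<M$, so it is zero. Therefore
$$0=\sum_{i,j}n_{ij}u_iv_j=\sum_{i,j\ge2}(n_{ij}-n_{1j}-n_{i1}+n_{11})(r+1)^{i+rj}.$$
The exponents are distinct, so all coefficients vanish by (F3).

Let $n_{i_0j_0}$ be a smallest count, and put $\alpha_i=n_{ij_0}$ and $\beta_j=n_{i_0j}-n_{i_0j_0}$. These are non-negative integers with $n_{ij}=\alpha_i+\beta_j$. So the number of entries considered is $c\sum\alpha_i+r\sum\beta_j$.

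For a row this number is $c<r$. Hence its indices are $(i,1),\dots,(i,c)$ for one $i$. For a column the number is $r$, which $c$ does not divide. Hence its indices are $(1,j),\dots,(r,j)$ for one $j$. Different rows cross a common column, so they have different values of $i$. Thus every index occurs exactly once in the matrix, and the $s$-parts solve the selection instance. ∎

## 3. The frame

### 3.1 Construction

Fix $b\ge1$ and an $r\times c$ selection instance, and let $T$ be the set from Lemma 5. Put
$$t=60c,\qquad p=(r+2)t,\qquad q=p+\lceil b\rceil,\qquad \theta=\frac1{5q^2},\qquad \eta=\frac{\theta}{r+1},$$
and $\lambda=\theta/(g(r)N)$. We work in a rectangle of width 60 and height
$$H=p+\lceil b\rceil(1-1/q),$$
and rescale it in Section 4. The list is as follows.

| Rectangle | Width | Height | Copies | Weight |
|---|---|---|---|---|
| block $B_1$ | 32 | $1+(r+1)\eta$ | $t$ | $2t$ |
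| block $B_2$ | 33 | $1$ | $rt$ | $2t$ |
| block $B_3$ | 38 | $1-(r+1)\eta$ | $t$ | $2t$ |
| post of type 1 | 10 | $1-\eta$ | $(r+1)t$ | $2t$ |
| post of type 2 | 12 | $1$ | $2t-2$ | $2t$ |
| end post (also type 2) | 12 | $1\pm(r+1)\eta$ | one per sign | $2t$ |
| post of type 3 | 16 | $1+\eta$ | $(r+1)t$ | $2t$ |
| plate | 60 | $1-1/q$ | $\lceil b\rceil$ | $t$ |
| tile, for each $x\in T$ | $(1+\lambda x)/c$ | $1-\lambda x$ | $rct$ | $1$ |

The tiles are those of Section 2, narrowed by the factor $c$. The $p$ blocks and $2p$ posts form the *frame*. The widths of the frame rectangles sum to $60p-rt$. Every rectangle other than a plate has height in $[1-\theta,1+\theta]$.

The target weight is that of the frame, the plates and $rct$ tiles:
$$W^*=t\,(6p+\lceil b\rceil+rc).$$

**Lemma 6.** *For a yes-instance there is a packing of weight $W^*$.*

*Proof.* From the bottom up, form $3t$ layers by repeating the following pattern $t$ times: one block $B_1$, a stack of $r$ blocks $B_2$, one block $B_3$. For $1\le i<3t$, form pillar $i$ as a stack of posts spanning layers $i$ and $i+1$:

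- for layers of $B_1$ and $B_2$, use $r+1$ posts of type 3;
- for layers of $B_2$ and $B_3$, use $r+1$ posts of type 1;
- for layers of $B_3$ and $B_1$, use two ordinary posts of type 2.

In each case the heights agree exactly. The end posts serve as pillar 0, spanning layer 1, and pillar $3t$, spanning layer $3t$.

Put the even pillars against the left wall and the odd pillars against the right wall. Layer $i$ is then flanked by pillars $i-1$ and $i$, and we push its blocks to the left. Each layer of blocks $B_2$ leaves an empty niche of width 1 and height $r$. By Lemmas 4 and 5(a), each of these $t$ niches holds $rc$ tiles. The frame has height $p$, and the plates go on top. ∎

### 3.2 Rigidity

**Lemma 7.** *In any packing of the whole frame and all plates, the uncovered area lies in $t$ horizontal bands of height $r$ at positive distances from each other. All but finitely many horizontal lines in these bands have uncovered length 1.*

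*Proof.* Blocks and plates are wider than 30 and have total height $H$. So their $y$-intervals partition $[0,H]$, up to endpoints.

Posts have even widths. A line through $B_1$, $B_2$, $B_3$ or a plate therefore meets posts of total width at most 28, 26, 22 or 0, respectively. The total area of the posts equals the integral of these bounds, since the frame built in Lemma 6 attains them. So the bounds are attained on all but finitely many lines, and we ignore the exceptions.

The only ways to write 28, 26 and 22 as sums of post widths are $12+16$, $10+16$ and $10+12$. Hence:

$(\ast)$ *A line through $B_i$ meets no post of type $i$ and exactly one post of each other type.*

In particular, the uncovered length is 1 on lines through $B_2$ and 0 elsewhere. Call a maximal sequence of blocks $B_2$ with adjacent $y$-intervals a *run*. It remains to show that each run has exactly $r$ blocks.

Write the height of a frame rectangle as $1+e\eta$, and call $e$ its *excess*. Since $3p\theta<1$, two disjoint sets of frame rectangles with equal total height have equal cardinality and equal total excess.

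Let $y$ be the lower or upper end of a run, and let $n_i$ count the blocks $B_i$ below $y$. Say that type $j$ is *closed* at $y$ if the line at height $y$ meets no post of type $j$. In that case, by $(\ast)$, the posts of type $j$ below $y$ have the same total height as the blocks $B_i$, $i\ne j$, below $y$. Comparing cardinalities and excesses gives three implications.

- If type 3 is closed, then $n_1+n_2=(r+1)n_1$, so $n_2=rn_1$.
- If type 1 is closed, then $n_2+n_3=(r+1)n_3$, so $n_2=rn_3$.
- If type 2 is closed, then $(r+1)(n_1-n_3)$ is the total excess of a set of end posts, so $|n_1-n_3|\le1$.

Type 2 is closed at $y$, because it is absent along the run. On the other side of $y$ lies a block $B_1$, a block $B_3$, a plate or the boundary. So type 1 or type 3 is closed as well.

The numbers $n_1$ and $n_3$ are the same at both ends of the run. The two values of $n_2$ are different, and both lie in $\{rn_1,rn_3\}$. As $|n_1-n_3|\le1$, they differ by exactly $r$. ∎

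### 3.3 Removing heavy rectangles

**Lemma 8.** *A packing that omits a plate or a frame rectangle has weight at most $W^*-t$.*

*Proof.* Suppose that $j$ plates and $j'$ frame rectangles are omitted, and put $j^-=\max(j-1,0)$. The packed plates leave a total height of $p+j(1-1/q)$ for all other rectangles. Since $q\theta<1/q$ and $p+j^-+1\le q$, we have
$$(p+j^-+1)(1-\theta)>p+j(1-1/q).$$
So no $p+j^-+1$ of the other rectangles have pairwise disjoint $y$-intervals. By (F2), some $p+j^-$ lines meet them all, and their widths sum to at most $60(p+j^-)$.

The packed frame rectangles contribute at least $60p-rt-60j'$ to this sum. So the tiles have total width at most $rt+60(j^-+j')$. Each tile has width at least $(1-\theta)/c$. The number of tiles is therefore at most $Z/(1-\theta)$, where
$$Z=rct+t(j^-+j').$$
The integer $Z$ is at most $4q^2$, so $(Z+1)\theta<1$, and there are at most $Z$ tiles. The packed weight is thus at most
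$$W^*-tj-2tj'+t(j^-+j')=W^*-t(j-j^-+j').$$
This is at most $W^*-t$ whenever $j+j'\ge1$. ∎

## 4. Overall reduction

**Reduction**

*Input:* an $r\times c$ selection instance and a height $b\ge1$.

1. Compute the labels of Lemma 5.
2. Form the list of Section 3.1.
3. Divide all widths by 60 and multiply all heights by $b/H$.

The dedicated rectangle now has size $(1,b)$. Since $H\ge b+1\ge(1+\theta)b$, all side lengths in the list are at most 1.

**Lemma 9.** *If $1/\varepsilon\ge b+602\,rc$, then any packing of weight at least $(1-\varepsilon)\mathrm{OPT}$ decides the selection instance.*

*Proof.* For a yes-instance, $\mathrm{OPT}\ge W^*$ by Lemma 6.

For a no-instance, consider first a packing that contains the whole frame and all plates. Each tile lies within one of the $t$ bands of Lemma 7. In each band, every line meets tiles of total width at most 1. By Lemmas 3 and 5(b), a band holds at most $rc-1$ tiles, so the weight is at most $W^*-t$. Lemma 8 gives the same bound for all other packings.

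Since $r\ge3$, we have $6p=360c(r+2)\le600rc$. Hence $W^*/t<b+602rc\le1/\varepsilon$, which means $(1-\varepsilon)W^*>W^*-t$. ∎

The two lower bounds now follow.

**Theorem 10.** *Assume ETH. There are constants $\gamma>0$ and $K_0$ such that the following holds for all fixed $b\ge1$ and $\varepsilon>0$ with $K=1/\varepsilon-b\ge K_0$. No algorithm for the dedicated rectangle $(1,b)$ has ratio $1-\varepsilon$ and running time $O(\ell^{\gamma K})$, where $\ell$ is the length of the binary input.*

*Proof.* By sparsification [Impagliazzo et al., 2001] and the textbook reduction from 3-SAT, ETH gives a constant $\gamma_0>0$ such that Subset Sum with $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\gamma_0\nu})$.

Let $r$ be the largest odd integer with $1204r\le K$. If $K_0$ is large enough, then $r\ge\max(3,\,2/\gamma_0,\,K/2408)$. Apply Lemma 1(a) and the reduction with $c=2$. As $r$ and $b$ are fixed, both the time spent and the length $\ell$ are at most $2^{\nu/r}\nu^{O(1)}$.

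Take $\gamma=\gamma_0/4816$, so that $\gamma K\le\gamma_0r/2$. By Lemma 9, an algorithm as in the statement would solve Subset Sum in time $2^{\gamma_0\nu/2}\nu^{O(1)}$, a contradiction. ∎

**Theorem 11.** *Let $b(\varepsilon)\ge1$ be a computable function such that $1/\varepsilon-b(\varepsilon)$ is not bounded above. Unless FPT = W[1], no algorithm achieves ratio $1-\varepsilon$ for the dedicated rectangle $(1,b(\varepsilon))$, for every given $\varepsilon$, in time $f(\varepsilon)\ell^{O(1)}$ with $f$ computable. This holds even if the side lengths are given over a common denominator and all integers are written in unary.*

*Proof.* Clique is W[1]-hard when parameterized by the clique size $\kappa$ [Downey and Fellows, 1995]. Given $\kappa$, search for an $\varepsilon$ with
$$1/\varepsilon-b(\varepsilon)\ge602(\kappa+2)(\kappa+1).$$
This $\varepsilon$ depends only on $\kappa$. Apply Lemma 1(b) and the reduction with $b=b(\varepsilon)$.

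The number of rectangles, their weights and a common denominator of their side lengths are all at most $g'(\kappa)\nu^{O(1)}$, for a computable $g'$. The unary input length has a bound of the same form. By Lemma 9, the assumed algorithm would decide Clique in time $f'(\kappa)\nu^{O(1)}$. ∎

## 5. The matching algorithm

We describe the algorithm for $k\ge1$ bins of size $(1,b)$, since this costs nothing extra. Let $m=\lfloor b\rfloor$. If $km\ge n$, all rectangles can be stacked in the bins, so we assume $km<n$.

### 5.1 Shifting

The $k$-Bins algorithm of [Fishkin et al., 2004] chooses between the rectangles that avoid the dividing lines and those that cross them. We use the same two candidates, but take $m$ lines per bin for the second one.

**Lemma 12.** *Given a packing of weight $W$ in a rectangle of size $(1,H')$ with $H'\ge kb$, we can find in $O(n\log n)$ operations a packing into $k$ bins of weight at least*
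$$\frac m{m+1}\cdot\frac{kb}{H'}\cdot W.$$

*Proof.* Identify the ends of $[0,H']$ to form a circle.

First, place $k$ equally spaced arcs of length $b$ with a uniformly random rotation. Keep the rectangles whose $y$-intervals lie within an arc. The content of each arc fits into one bin. A rectangle of height $h$ is kept with probability $k(b-h)/H'$.

Second, place $km$ equally spaced points with a uniformly random rotation. Keep the rectangles whose $y$-intervals contain a point. The rectangles at one point fit side by side on a shelf of height 1, and a bin holds $m$ shelves. The spacing is at least 1, so a rectangle of height $h$ is kept with probability $kmh/H'$.

The two expected weights $W_1,W_2$ thus satisfy $mW_1+W_2=mkbW/H'$, so one of them reaches the stated bound. In either scheme, the rotations that keep a given rectangle form one arc modulo the spacing. A sweep over the sorted endpoints finds a rotation at least as good as the average. ∎

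### 5.2 Packing with a little extra height

The next lemma speeds up the container method. It combines linear grouping [Fernandez de la Vega and Lueker, 1981] with the idea of making only polylogarithmically many guesses, as in [Buchem et al., 2024].

**Lemma 13.** *Let $H\ge1$, and let $1/\delta\ge10$ be an integer. In $O(n\log n)+F(\delta)$ operations we can find a packing into a rectangle of size $(1,(1+5\delta)H)$ whose weight is at least $1-O(\delta)$ times the optimum for size $(1,H)$.*

*Proof.* **Rounding the rectangles.** Discard the rectangles of weight below $\delta w_{\max}/n$, where $w_{\max}$ is the largest weight. Round the other weights down to values $w_{\max}(1+\delta)^{-j}$. This loses an $O(\delta)$ fraction of the optimum. Round the heights up to values $(\delta H/n)(1+\delta)^j$ with $j\ge0$. If we keep the horizontal positions and the vertical order, a packing of height $H$ grows to height at most $(1+2\delta)H$.

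A *class* consists of all rectangles with the same rounded weight and height. Sort each class by non-decreasing width. Let $i^+$ be the least number of the form $\lfloor(1+\delta)^j\rfloor$ that is at least $i$, or the class size if that is smaller. Then $i^+\le i+\lfloor\delta i\rfloor$. Give the rectangle of rank $i$ the width of the rectangle of rank $i^+$.

Suppose a packing uses $z$ members of a class. For $i\le z-\lfloor\delta z\rfloor$, the widened rectangle of rank $i$ fits in the place of the $(i+\lfloor\delta z\rfloor)$-th narrowest of them. So widening loses at most a $\delta$ fraction of the weight. The list now has $O(\delta^{-3}\log^3(n/\delta))$ *types* of identical rectangles.

**Rounding the containers.** Apply Theorem 2 to the rounded packing. Round the container heights up to multiples of $\delta H/C$. The total height is then at most $(1+5\delta)H$.

Let $A$ be the set of numbers $a(1+\delta)^j$, where $a$ is the width of a type and $1\le(1+\delta)^j\le n/\delta$. We narrow each container so that its width is a sum of at most $1/\delta+1$ members of $A$.

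- *Horizontal container.* Use the width of its widest rectangle.
- *Vertical container.* Number its rectangles by non-increasing width. Call the first $1/\delta$ the head and the others the tail, and let $\Lambda$ be the total width of the tail. Delete the lightest residue class modulo $1/\delta$. This frees width at least $\delta\Lambda$, because the rectangle deleted from one group of $1/\delta$ consecutive rectangles is at least as wide as each member of the next group. The freed width pays for rounding the total width of the remaining tail, if there is one, up to a member of $A$.
- *Area container.* Let its size be $(w,h)$, and let $a$ be the width of its widest rectangle. Take the largest $w'=a(1+\delta)^j$ not exceeding $\min(w,na/\delta)$. The rectangles have widths at most $2\delta w'$, heights at most $\delta h$ and total area at most $(1+\delta)w'h$. Keep them in order of decreasing weight per area, as long as their area stays at most $(1-4\delta)w'h$. This retains a $1-O(\delta)$ fraction of their weight.

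**Enumeration.** For fixed $\delta$, there are polylogarithmically many collections of at most $C$ containers with such sizes. To test whether a collection fits, we try all positions whose coordinates are sums of container widths and of container heights. The time for this depends only on $\delta$.

A collection that fits defines a generalized assignment instance. A rectangle consumes its height in a horizontal container and its width in a vertical container, provided its other side fits. It consumes its area in an area container, provided its sides are at most $2\delta$ times those of the container. An area container has capacity $1-4\delta$ times its area, so NFDH can pack whatever is assigned to it.

We shrink this instance without loss. While a type has $\mu>0$ loose copies, tie $\lceil\mu/(C+1)\rceil$ of them into a bundle. This gives $O(C\log n)$ bundles per type. Every distribution of the copies among the containers and the unpacked set can be realized by whole bundles: the largest share has room for the first bundle, and we continue by induction. So the approximation scheme for generalized assignment runs on polylogarithmically many items.

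We unpack only the best assignment found, and restore the original sizes. The total cost is $O(n\log n)+(\log n)^{O_\delta(1)}$, and the second term is at most $n+F(\delta)$. ∎

### 5.3 The algorithm

*Input:* list $L$, $k$ bins of size $(1,b)$, accuracy $\delta$.

1. Apply Lemma 13 with $H=kb$.
2. Apply Lemma 12 with $H'=(1+5\delta)kb$.

**Theorem 14.** *For all $k\ge1$, $b\ge1$ and $\delta>0$, ratio $\lfloor b\rfloor/(\lfloor b\rfloor+1)-\delta$ can be reached in $O(n\log n)+F(\delta)$ arithmetic operations, where $F$ is computable and independent of $k$ and $b$. In particular, if $0<\varepsilon<1$ and $b\ge\lfloor1/\varepsilon\rfloor$, then ratio $1-\varepsilon$ can be reached in $O(n\log n)$ operations plus a term depending only on $\varepsilon$.*

*Proof.* Stacking the bins of an optimal solution gives a packing of height $kb$. So the two steps yield weight at least $(1-O(\delta))\frac m{m+1}\mathrm{OPT}$, and we rescale $\delta$. For the second claim take $\delta=\varepsilon-1/(\lfloor1/\varepsilon\rfloor+1)>0$. ∎

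## 6. Packing into $k$ rectangular bins

Now let $k$ be part of the input. In $d$-Set Packing we are given a family of $d$-element sets and seek a largest subfamily of pairwise disjoint sets.

**Theorem 15 (Hazan et al., 2003).** *Assume P ≠ NP. There is a constant $C_0$ such that, for all sufficiently large $d$, no polynomial-time algorithm for $d$-Set Packing has ratio $C_0(\ln d)/d$. For $d=6$, none has a constant ratio above $22/23$.*

Let $d\ge2$ be even, and suppose that $r=d+1>b$. Given a family of $d$-element subsets of $\{1,\dots,\nu\}$, put $x_v=(r+1)^v$ for each element $v$, and $y_e=-\sum_{v\in e}x_v$ for each set $e$. Take one tile of weight 1 for each of the labels $\pm x_v$ and $\pm y_e$. These labels are all distinct.

Choose $0<\theta<1/(r+1)$ with $(1+\theta)b\le r$, and choose $\lambda$ as required in Section 2. Halve all widths and multiply all heights by $b/r$. All sides are then at most 1, and a bin corresponds to the grid with $r$ rows and $c=2$ columns.

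**Lemma 16.** *A bin holds at most $2r$ tiles. A set of $2r$ tiles fits into a bin if and only if its labels are $\pm y_e$ and $\pm x_v$, $v\in e$, for some set $e$.*

*Proof.* Given $e$, list $y_e$ and the $x_v$, $v\in e$, in increasing order as the first column. Take their negatives as the second column. This matrix is balanced and Monge, so the tiles fit by Lemma 4.

Conversely, Lemma 3 gives the bound $2r$, and it arranges any $2r$ tiles in a bin into a balanced matrix. Each row has the form $(z,-z)$, so each element and each set contributes at most one entry to the first column. Let $n_v,n_e\in\{0,\pm1\}$ be the coefficients of $x_v$ and $y_e$ in that column. Then
$$\sum_v|n_v|+\sum_e|n_e|=d+1. \tag{2}$$
The column sums to zero, so (F3) gives $n_v=\sum_{e\ni v}n_e$ for all $v$. With $\sigma=\sum_en_e$, it follows that $\sum_vn_v=d\sigma$.

Reading (2) modulo 2 shows that $\sigma$ is odd. Hence $\sum|n_v|\ge d$ and $\sum|n_e|\ge1$, and by (2) both are equalities. So exactly one set $e$ occurs, and the elements that occur are those of $e$. ∎

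**Theorem 17.** *Assume P ≠ NP, and let $k$ be part of the input. The following hold even for unit weights.*

*(a) There is a constant $C_1$ such that, for every sufficiently large fixed $b$, no polynomial-time algorithm for $k$ bins of size $(1,b)$ has ratio*
$$1-\frac1{2b}+\frac{C_1\ln b}{b^2}.$$

*(b) For every fixed $b$ with $1\le b<7$, no polynomial-time algorithm has a constant ratio above $321/322$.*

*Proof.* Suppose an algorithm has ratio $1-(1-s)/(2r)$. Run it on the list above for every $k$ up to the number of sets. When $k$ is the optimum of the set packing instance, $\mathrm{OPT}=2rk$. The algorithm then falls short of $2rk$ by at most $(1-s)k$ tiles, so at least $sk$ bins hold $2r$ tiles. By Lemma 16 these bins give at least $sk$ sets. The sets are pairwise disjoint, since each label occurs only once. So we obtain ratio $s$ for $d$-Set Packing.

For (a), choose an odd $r$ with $b<r\le b+2$, and put $s=C_0(\ln d)/d$. Then
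$$\frac{1-s}{2r}\ge\frac1{2b}-\frac{C_1\ln b}{b^2}$$
for a suitable $C_1$, and Theorem 15 applies. For (b), take $d=6$ and $r=7$, and note that $(1-22/23)/14=1/322$. ∎
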